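\documentclass[11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of a Prior:\\ Can Any Lift Make PAC-Bayes Match the Path-Norm?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes bounds for ReLU networks improve when they are written in a representation that removes rescaling symmetries. We ask how good they can become when the representation, the prior and the posterior are all chosen optimally. Consider data in $[-1,1]^d$ that are separated with unit margin by a network with $L$ hidden layers and path-norm $R$. Uniform convergence certifies such a network from $O(R^2(L+\log d))$ samples. We prove that, for every fixed $L$ and $d\ge R^{30L}$, the optimal KL term is
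\[
R^2(\log R)^{L+o(1)}\log d,
\]
so each hidden layer costs exactly one logarithm. This order is attained by a width-independent prior and a rescaling-invariant posterior. When the depth may grow, the optimal KL term becomes superpolynomial, at least $R^{\Omega(\log R)}\log d$ in high dimension. Hence no lift and no data-free prior makes KL-based PAC-Bayes bounds even polynomially comparable to the path-norm bound.
\end{abstract}

\section{Introduction}

Two kinds of generalization guarantees respect the rescaling symmetries of ReLU networks. The first uses Rademacher complexity and the path-norm \citep{NTS15,GRS18,Gonon24}. The second is PAC-Bayes theory, which is the source of non-vacuous numerical certificates \citep{DR17} and was recently made invariant by Rouchouse, Gonon, Gribonval and Guedj \citep{RGGG25}. They show that the KL term can only decrease when one optimizes over rescalings, passes to a lifted space, or passes to function space, and they call for invariant priors and posteriors. This raises the question of where such improvements must stop. Would an ideal lift with an ideal prior at least recover the path-norm bound?

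\textbf{A motivating example.}
Suppose that a linear predictor with $\|w\|_1\le R$ separates data in $[-1,1]^d$ with margin one. Draw $O(R^2)$ coordinates with probabilities proportional to $|w_i|$ and let them vote. This posterior is accurate, and its divergence from the uniform prior on lists of signed coordinates is $O(R^2\log d)$ \citep{SFBL98,LSM01}. So PAC-Bayes matches the Rademacher bound when there is no hidden layer. With $L$ hidden layers, the Rademacher sample size barely changes: it is $O(R^2(L+\log d))$. Repeating the sampling argument inside every neuron, on the other hand, costs about $R^{2L+2}\log d$.

\textbf{The best possible KL term.}
Let $\K(R,L,d)$ be the smallest KL budget with which a single prior provides an accurate posterior for every distribution separated by a network of path-norm $R$ and depth $L$ (Definition~\ref{def:K}). Widths are unrestricted, and the prior may live on any space of predictors. We study this quantity through three questions.

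\textbf{Q1 --- Construction (Section~\ref{sec:upper}).}
\emph{How small can an invariant KL term be made?} We give a prior that ignores the architecture and a posterior that depends on the weights only through the path+sign lift of \citep{RGGG25}. Their divergence is $O_L\bigl(R^2(\log R\,\log\log R)^L\log d\bigr)$ for $d\ge R$.

\textbf{Q2 --- Optimality (Section~\ref{sec:lower}).}
\emph{Could another lift or another prior remove the logarithms?} None can. For fixed $L\ge1$, as $R\to\infty$ and uniformly over $d\ge R^{30L}$,
\begin{equation}\label{eq:main}
\K(R,L,d)=R^2(\log R)^{L+o(1)}\log d .
\end{equation}
PAC-Bayes thus loses an unbounded factor against the path-norm bound as soon as there is one hidden layer.

\textbf{Q3 --- Depth (Section~\ref{sec:deep}).}
\emph{Does the loss remain polynomial for deep networks?} It does not. For every $p$, there are networks of depth $O_p(\log R)$ and size $R^{O_p(1)}$ that force a KL term of $R^p$. For $L\ge\sqrt R$ and $\log_2 d\ge5\sqrt R$,
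\begin{equation}\label{eq:main2}
\K(R,L,d)\ge R^{(1/8-o(1))\log_2R}\,\log d .
\end{equation}

\textbf{Earlier work.}
Livni and Moran \citep{LM20} proved that PAC-Bayes cannot certify the learning of thresholds on a line. Their example has no margin, and a margin repairs it by the argument above. The counterexamples of Nagarajan and Kolter \citep{NK19} defeat uniform convergence itself, whereas in ours it succeeds. Picard-Weibel et al.\ \citep{PCMG25} show that a good certificate requires prior mass on accurate predictors. The worst-case form of this requirement is essentially the representation dimension of Beimel, Nissim and Stemmer \citep{BNS13}, which Feldman and Xiao \citep{FX15} related to one-way communication and to the Littlestone dimension. We adopt that viewpoint; what is new is the evaluation of this quantity for norm-bounded networks. On the positive side, the spectral PAC-Bayes bound of \citep{NBS18} depends on the width, and the path-sampling bounds of \citep{BK19,Theisen19} contain a path-complexity factor that can grow with the width. The closest precursor of our upper bound is the multilevel compression of networks with one hidden layer by Daniely and Granot \citep{DG24}.

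\textbf{Outline.}
Section~\ref{sec:background} defines $\K$ and relates it to sample size. Sections~\ref{sec:upper}--\ref{sec:deep} give the results and the constructions, and Appendices~\ref{app:upper}--\ref{app:deep} give the proofs.

\section{Background}\label{sec:background}

We write $\sigma(t)=\max(t,0)$ and $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown.

\subsection{DAG--ReLU networks and the path-norm}

A network is a finite weighted directed acyclic graph with inputs $x\in[-1,1]^d$, hidden ReLU neurons, and one linear output $f_w(x)$. Biases are edges from an extra input $x_0=1$. The \emph{depth} is the largest number of hidden neurons on a path. The path-lifting $\Phi(w)$ lists the products of the weights along all paths from an input to the output, and $\|\Phi(w)\|_1$ is the \emph{path-norm}. The path+sign lift is $\psi(w)=(\Phi(w),\sgn w)$.

Let $\Net(R,L,d)$ be the set of networks of any architecture with depth at most $L$ and path-norm at most $R$. A distribution $\D$ on $[-1,1]^d\times\{\pm1\}$ is \emph{$(R,L)$-separable} if some $w\in\Net(R,L,d)$ has $yf_w(x)\ge1$ almost surely.

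Our benchmark is the path-norm bound of \citep{GRS18} and \citep[Theorem~3.1]{Gonon24}: for a $1$-Lipschitz loss and $n$ samples, the expected generalization gap over $\Net(R,L,d)$ is $O\bigl(R\sqrt{(L+\log d)/n}\bigr)$. With the ramp loss, it certifies any small constant error on separable data once
\begin{equation}\label{eq:rad}
n\gtrsim R^2(L+\log d).
\end{equation}
This result serves only for comparison and is not used in our proofs.

\subsection{PAC-Bayes bounds in an arbitrary representation}

A \emph{representation} is a measurable space $\Z$ with a measurable prediction rule $g:\Z\times[-1,1]^d\to\{\pm1\}$. Weight spaces, lifted spaces and function spaces are examples. Put $\err_\D(z)=\Prb_\D(g(z,x)\ne y)$ and $\err_\D(Q)=\E_{z\sim Q}\err_\D(z)$.

\begin{definition}[Optimal KL term]\label{def:K}
\[
\K(R,L,d)=\inf_{\Z,g,P}\ \sup_{\D}\ \inf\bigl\{\KL(Q\|P):\ \err_\D(Q)\le\tfrac14\bigr\},
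\]
where $P,Q$ are probability measures on $\Z$ and $\D$ ranges over the $(R,L)$-separable distributions.
\end{definition}

The raw, rescaled and lifted KL terms of \citep{RGGG25} are all at least $\KL(\psi_\sharp Q\|\psi_\sharp P)$, which is a divergence from a fixed prior in a fixed representation. Lower bounds on $\K$ therefore apply to all of them, and also to the function-space divergence.

\textbf{Meaning in terms of sample size.}
A PAC-Bayes certificate is a quantity $\mathcal C(Q,S)$ such that, with probability at least $1-\delta$ over a sample $S$ of size $n$, one has $\err_\D(Q)\le\mathcal C(Q,S)$ for all $Q$. For the certificates of McAllester, Seeger and Catoni \citep{McA99,Seeger02,Catoni07}, the inequality $\mathcal C(Q,S)\le1/4$ forces $\KL(Q\|P)\le n$. So if $n<\K(R,L,d)$, every prior admits a separable distribution on which, with probability at least $1-\delta$, \emph{no} posterior has a certificate of $1/4$ or less. Conversely, with a near-optimal prior, $n\gtrsim\K+\log(n/\delta)$ samples yield a certificate below $1/3$.

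Both of our lower bounds end with the following standard step.

\begin{lemma}[From rare success to large KL]\label{lem:rare}
Let $(\D_a)$ be a finite family of distributions, with $a$ uniformly distributed. Suppose that every classifier $h$ satisfies $\Prb_a(\err_{\D_a}(h)<3/8)\le e^{-\Lambda}$. Then for every representation and prior $P$ there is an $a$ such that $P(\err_{\D_a}<3/8)\le e^{-\Lambda}$, and
\[
\err_{\D_a}(Q)\le\tfrac5{16}\quad\Longrightarrow\quad\KL(Q\|P)\ge\Lambda/6-\log2 .
\]
\end{lemma}

\begin{proof}
Fubini's theorem gives an $a$ for which $E=\{\err_{\D_a}<3/8\}$ has $P(E)\le e^{-\Lambda}$. Markov's inequality gives $Q(E)\ge1/6$. Data processing gives $\KL(Q\|P)\ge Q(E)\log(1/P(E))-\log2$.
\end{proof}

\section{Construction: an invariant posterior and a universal prior}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $R\ge1$, $L\ge1$ and $T=\lceil\log_2(4LR)\rceil$. There are a representation and a prior $P$, depending only on $(R,L,d)$, with the following property. Each $w\in\Net(R,L,d)$ has a posterior $Q_w$, depending on the weights only through $\psi(w)$, such that
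\begin{enumerate}
\item $\Prb_{z\sim Q_w}\bigl(g(z,x)\ne\sgn f_w(x)\bigr)\le1/4$ for every $x$ with $|f_w(x)|\ge1$;
\item $\KL(Q_w\|P)\le R^2\,(C\,T\log T)^L\log(d+T)$, where $C$ is an absolute constant.
\end{enumerate}
In particular, $\K(R,L,d)$ obeys the same bound.
\end{theorem}

\textbf{One logarithm per layer.}
After normalization, a neuron computes $\sigma(\mu)$, where $\mu$ is the mean of a randomly chosen signed predecessor. We estimate $\sigma(\mu)$ almost without bias by evaluating one random term of a telescoping sum over $T$ precisions, as in \citep{RG15,DG24}. A direct telescoping of $\sigma$ loses a factor $T$ in description length and another in variance. We write $\sigma(\mu)=\mu\,\one\{\mu>0\}$ and telescope only the indicator, with a threshold that decreases with the precision. The estimated indicator then switches essentially once, at the scale of $\mu$, and the variance stays bounded.

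\begin{lemma}[Estimating the ReLU of a mean]\label{lem:relu}
Let $T\ge2$. There is a procedure that draws $\kappa\in\{0,\dots,T\}$ from a fixed law and then applies a fixed function to $n_\kappa$ independent copies of a random variable $Z$, where $\E n_\kappa=O(T\log T)$. If $\mu=\E Z\in[-1,1]$ and $\E Z^2\le24$, its output $H$ satisfies
\[
|\E H|\le1,\qquad\E H^2\le24,\qquad|\E H-\sigma(\mu)|\le2^{1-T}.
\]
\end{lemma}

The output satisfies the same moment conditions as the input, so the procedure can be nested $L$ times. The posterior is the law of the resulting random formula, and the prior comes from a prefix code for formulas. The details are in Appendix~\ref{app:upper}.

\section{Optimality: every hidden layer costs a logarithm}\label{sec:lower}

\begin{theorem}[Lower bound at every depth]\label{thm:lower}
Let $L\ge1$, $R\ge2^{10L}$ and $d\ge R^{30L}$. Then
\[
\K(R,L,d)\ge\frac{R^2}{16000}\Bigl(\frac{\log_2R}{600L}\Bigr)^{L}\log d .
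\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}. At fixed depth they differ by a factor $O_L\bigl((\log\log R)^L\bigr)$.

\textbf{Why the logarithms appear.}
The hard network is a tree that alternates averages and absolute values. On its way from the leaves to the output, the signal is attenuated by a total factor of about $1/R$. Each \emph{example} decides how this attenuation is shared among the layers, and there are about $(\log R/L)^L$ dyadic ways to share it. For any one of them, about $R^2$ well-placed leaves reveal the label. However, absolute values make undersampling quadratically inefficient, so a set of leaves that suits one choice is of little use for the others. Finally, the weights hide each leaf among $\sqrt d$ input coordinates, and locating it costs of order $\log d$ nats. Appendix~\ref{app:lower} proves that this accounting binds arbitrary predictors, including those that do not sample leaves at all.

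\section{Depth: a superpolynomial gap}\label{sec:deep}

Choosing scales yields at most a polynomial loss. In a deep network an example can make a more costly choice: it can decide \emph{which layers are nonlinear}.

\begin{theorem}[Lower bound for deep networks]\label{thm:deep}
Let $1\le j\le L$ and $r\ge1$ be integers, and put $B=r\binom Lj$. Let $R\ge1+4^j(L+2)$ and $d\ge2^r4^L+L$. For each $c\in\{0,1\}^B$ there are a network $w_c\in\Net(R,L,d)$ and inputs $x^1,\dots,x^B$, where $x^t$ depends only on $c_1,\dots,c_{t-1}$, such that
\[
f_{w_c}(x^t)=2c_t-1\qquad(t\in[B]).
\]
The networks $w_c$ have $O(4^L)$ nonzero weights and differ only in their first layer. Consequently,
\[
\K(R,L,d)\ge\frac r{192}\binom Lj-\log2 .
\]
\end{theorem}

The first layer stores the value tables of $r$ polynomials of degree $j$ over $\Ftwo$. Each layer either passes its signal on without loss or takes a discrete derivative, at the cost of a factor $4$ in amplitude. The input selects $j$ layers to differentiate, and this extracts one coefficient once the higher coefficients have been subtracted. This is the principle of Reed's decoder for Reed--Muller codes \citep{Reed54}. The path-norm pays only about $4^jL$, while there are $\binom Lj$ coefficients to extract. The proofs for this section are in Appendix~\ref{app:deep}.

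\begin{corollary}[No polynomial PAC-Bayes bound]\label{cor:poly}
\leavevmode
\begin{enumerate}
\item For every $p\ge1$ there is a $C_p$ such that, for arbitrarily large $R$, one has $\K(R,L,d)\ge R^p$ for some $L\le C_p\log R$ and $d\le R^{C_p}$. The hard networks have at most $R^{C_p}$ nonzero weights. In particular, no polynomial in $R$, $L$ and $\log d$ bounds $\K$.
\item As $R\to\infty$, the bound \eqref{eq:main2} holds for all $L\ge\sqrt R$ and $\log_2d\ge5\sqrt R$.
\end{enumerate}
\end{corollary}

All our hard networks have depth $O(\log d)$, so \eqref{eq:rad} certifies them from $O(R^2\log d)$ samples. Their only skip connections carry nonnegative inputs, and these can be replaced by chains of unit-weight neurons without changing the depth or the path-norm. The lower bounds therefore hold for ordinary layered networks.

\textbf{Beyond PAC-Bayes.}
The same family limits other approaches to generalization.

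\begin{corollary}\label{cor:other}
In the setting of Theorem~\ref{thm:deep}, let $\D_c$ be the uniform distribution on the $B$ examples $(x^t,2c_t-1)$.
\begin{enumerate}
\item \emph{(Compression.)} If a fixed decoder of $s$-bit strings can produce a classifier of error below $3/8$ for each $\D_c$, then $s\log2\ge B/32$.
\item \emph{(Privacy.)} If an $(\varepsilon,0)$-differentially private learner reaches error below $3/8$ with probability at least $1/2$ from $n$ samples of each $\D_c$, then $\varepsilon n\ge B/32-\log2$.
\item \emph{(Online learning.)} Every online learner makes at least $B/2$ mistakes in expectation on some sequence that a network in $\Net(R,L,d)$ separates with margin one.
\end{enumerate}
\end{corollary}

The regret bound of Rakhlin, Sridharan and Tewari \citep{RST15} for $\ell^1$-bounded networks grows exponentially with the depth. In the i.i.d.\ setting such a dependence was reduced to $\sqrt L$ in \citep{GRS18}. The third item shows that no polynomial analogue exists online.

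\textbf{Takeaway.}
For deep networks, the obstacle is the requirement that one distribution, fixed in advance, put enough mass on accurate predictors for every task. Removing symmetries from the parameterization does not lift this requirement.

\section{Conclusion}

We determined the best KL term available for path-norm-bounded ReLU networks at every fixed depth, up to iterated logarithms. An invariant posterior attains it with no dependence on the width. As the depth grows, every lift and every data-free prior fall superpolynomially short of uniform convergence.

These are worst-case results, and they do not exclude tight certificates on a given dataset. They do not cover priors that depend on the data distribution or on held-out data, or bounds based on Wasserstein distances. We have not closed the $\log\log R$ gap per layer, and we do not prove an upper bound matching \eqref{eq:main2}.

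\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{One neuron: proof of Lemma~\ref{lem:relu}}

Let $b=\max(2,\lceil\log_4T\rceil)$. For $k\in[T]$, let $M_k$ be the average of $1536\cdot4^k$ copies of $Z$, so that $\operatorname{Var}M_k\le4^{-k}/64$. Let $\hat\mu_k$ be the median of $2b-1$ further independent copies of $M_k$. If $|\hat\mu_k-\mu|\ge t$, then at least $b$ of these copies deviate from $\mu$ by $t$ or more. Chebyshev's inequality and $\binom{2b-1}b\le4^b$ give
\begin{equation}\label{eq:mom}
\Prb(|\hat\mu_k-\mu|\ge t)\le\Bigl(\frac{4^{-k}}{16t^2}\Bigr)^b .
\end{equation}
Put $S_0=0$ and $S_k=\one\{\hat\mu_k>2^{-k}\}$. Draw $\kappa$ with $\Prb(\kappa=k)=4^{-k}$ for $k\in[T]$, and $\kappa=0$ with the remaining probability. Output $H=0$ if $\kappa=0$, and otherwise
\[
H=4^\kappa(S_\kappa-S_{\kappa-1})M_\kappa,
\]
computing $S_\kappa$, $S_{\kappa-1}$ and $M_\kappa$ from disjoint sets of copies. Then $n_0=0$ and $n_k\le4b\cdot1536\cdot4^k$, so $\E n_\kappa\le A:=6144\,bT$.

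Let $\rho_k=2^k|\mu|$. Applying \eqref{eq:mom} with $t=2^{-k-1}$ and with $t=|\mu|/2$ gives
\begin{equation}\label{eq:regimes}
\Prb(S_k=1)\le4^{-b}\ \text{ if }\rho_k\le\tfrac12,
\qquad
\Prb\bigl(S_k\ne\one\{\mu>0\}\bigr)\le(4\rho_k^2)^{-b}\ \text{ if }\rho_k\ge2 .
\end{equation}

\paragraph{Mean.}
The expectation telescopes to $\E H=\mu\,\E S_T$. Hence $|\E H|\le1$ and
\[
|\E H-\sigma(\mu)|=|\mu|\,\Prb\bigl(S_T\ne\one\{\mu>0\}\bigr).
\]
If $\rho_T<2$, this is at most $|\mu|<2^{1-T}$. Otherwise \eqref{eq:regimes} bounds it by $|\mu|/(4\rho_T^2)\le2^{-T}$.

\paragraph{Second moment.}
By independence,
\[
\E H^2\le\sum_{k=1}^T\Prb(S_k\ne S_{k-1})\bigl(\rho_k^2+\tfrac1{64}\bigr).
\]
If $\rho_k\le1/2$, the probability is at most $2\cdot4^{-b}$, so these terms sum to at most $T4^{-b}\le1$. At most three indices have $1/2<\rho_k<4$, and they contribute at most $16+4+1+3/64$. If $\rho_k\ge4$, then $k\ge2$ and $\rho_{k-1}\ge2$. The probability is then at most $2\rho_k^{-4}$ by \eqref{eq:regimes}, so the term is at most $4\rho_k^{-2}$, and these terms sum to at most $1/3$. The total is below $24$.\qed

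\subsection{The posterior}

If $\Phi(w)=0$, then $f_w=0$ and we take $Q_w=P$. Otherwise, put $\pi(u)=1$ for inputs and $\pi(v)=\sum_{u\to v}|w_{u\to v}|\pi(u)$ for the other neurons. Neurons with $\pi(v)=0$ output zero and can be deleted. Let $z_v(x)$ be the pre-activation of $v$ divided by $\pi(v)$. Put $h_u=x_u$ for inputs and $h_u=\sigma(z_u)$ for hidden neurons. By positive homogeneity,
\[
z_v=\sum_{u\to v}p_v(u)\sgn(w_{u\to v})\,h_u,
\qquad
p_v(u)=\frac{|w_{u\to v}|\pi(u)}{\pi(v)},
\]
and $f_w=\|\Phi(w)\|_1\,z_{\rm out}$. Each $p_v$ is a probability distribution.

We define random formulas $Z_v$ and $H_u$ in the variable $x$ recursively. To draw $Z_v$, sample $u\sim p_v$ and return $\sgn(w_{u\to v})H_u$. For an input $u$, let $H_u=x_u$. For a hidden neuron $u$, obtain $H_u$ by applying Lemma~\ref{lem:relu} to fresh draws of $Z_u$. The posterior $Q_w$ makes $m=\lceil384R^2\rceil$ independent draws of $Z_{\rm out}$ and predicts the sign of their average.

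For every neuron $v$ that this process can visit, $p_v(u)$ is the $|\Phi|$-mass of the paths through $u\to v$ divided by that of the paths through $v$. So $Q_w$ depends only on $\psi(w)$.

Fix $x$. If every path ending at $u$ contains at most $\ell$ hidden neurons, then
\[
|\E H_u|\le1,\qquad\E H_u^2\le24,\qquad|\E H_u-h_u|\le\ell\,2^{1-T}.
\]
This follows by induction on $\ell$: the three bounds pass from the predecessors of a neuron $v$ to the signed mixture $Z_v$ (with target $z_v$), and then Lemma~\ref{lem:relu} and the Lipschitz property of $\sigma$ apply. At the output we get $\E Z_{\rm out}^2\le24$ and $|\E Z_{\rm out}-z_{\rm out}|\le L2^{1-T}\le1/(2R)$. If $|f_w(x)|\ge1$, then $|z_{\rm out}|\ge1/R$. By Chebyshev's inequality, the predicted sign is wrong with probability at most $24(2R)^2/m\le1/4$.

\subsection{The prior}

Encode a draw of $Z_v$ as a word. Its first letter records the sign, together with either the index of the chosen input or the value of $\kappa$ at the chosen hidden neuron. In the second case it is followed by the words of the $n_\kappa$ recursive draws. The alphabet has $N_0=2(d+T+2)$ letters. The encoding is self-delimiting, and the formula can be evaluated from its word without knowing the network.

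Let $\Z$ consist of all concatenations of $m$ well-formed words, together with one dummy element. By Kraft's inequality we may set $P(z)=N_0^{-\operatorname{length}(z)}$ and give the remaining mass to the dummy. One draw of $Z_{\rm out}$ has expected length at most $1+A+\dots+A^L\le2A^L$. Therefore
\[
\KL(Q_w\|P)\le\E_{Q_w}[-\log P(z)]\le2mA^L\log N_0,
\]
which is the stated bound.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Sketch.}
We define a random labeling of a tree, and a network that recovers the root label from the leaves. We show that no small fixed set of leaves reveals this label. We then hide the leaves among many inputs and extend the conclusion to all classifiers.

\subsection{The tree and the network}

In this appendix, set
\[
G=\Bigl\lfloor\frac{\log_2(R/2)}L-\log_25\Bigr\rfloor,\quad
T=LG,\quad N=4^{T+L+4},\quad M=N^{L+1},\quad m=\lceil\sqrt d\,\rceil,\quad B=4^T(G/3)^L .
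\]
The assumption $R\ge2^{10L}$ gives $G\ge\log_2R/(2L)\ge5$. By the definition of $G$, we have $10^{-L}R/2\le2^T\le5^{-L}R/2$. Hence $N\le R^3$ and $M\le R^{6L}$. Using $d\ge R^{30L}$, we obtain
\begin{equation}\label{eq:params}
B\ge\frac{R^2}4\Bigl(\frac{\log_2R}{600L}\Bigr)^L,\qquad m\ge(128M)^2,\qquad Mm+L\le d .
\end{equation}

Draw $k=(k_1,\dots,k_L)$ uniformly from $[G]^L$ and put $k_{L+1}=T-k_1-\dots-k_L\ge0$. Let $\tau_\ell=2^{-k_\ell}$ and $\xi_\ell=\tau_1\cdots\tau_\ell$, so that $\xi_0=1$ and $\xi_{L+1}=2^{-T}$.

Consider the complete $N$-ary tree with $M$ leaves at height $0$ and the root at height $L+1$. We give each node $v$ a bit $\beta_v\in\{\pm1\}$ and each internal node a bias $\theta_v$, from the top down.
\begin{itemize}
\item The bit of the root is a uniform label $y$, independent of $k$, and its bias is $y\tau_{L+1}$.
\item The children of $v$ receive independent bits with mean $\theta_v$.
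\item A node $v$ of height $\ell\in[L]$ has $\theta_v=0$ if $\beta_v=-1$. If $\beta_v=1$, it has $\theta_v=\pm\tau_\ell$ with a fresh uniform sign.
\end{itemize}

For $a\in[m]^M$, let $X\in\{\pm1\}^{M\times m}$ have $X_{i,a_i}=\beta_i$ for each leaf $i$, and independent uniform entries elsewhere. The input is $x=(X,\xi_1,\dots,\xi_L)$, padded with zeros. Let $\D_a$ be the law of $(x,y)$.

Define a network by $V_i=X_{i,a_i}$ at the leaves and
\[
V_v=2\Bigl|\frac1N\sum_{u\text{ child of }v}V_u\Bigr|-\xi_\ell\quad\text{at height }\ell\in[L],
\qquad
f_a=\frac{2^{T+1}}N\sum_{u\text{ child of the root}}V_u .
\]
Since $|t|=\sigma(t)+\sigma(-t)$, it has depth $L$. The path-norm $\pi_\ell$ of $V_v$ at height $\ell$ satisfies $\pi_0=1$ and $\pi_\ell\le4\pi_{\ell-1}+1$. So $f_a$ has path-norm at most $2^{T+1}5^L\le R$.

Let $e_\ell$ be the $L^2$ norm of $V_v-\xi_\ell\beta_v$ at height $\ell$, so that $e_0=0$. At a node $v$ of height $\ell\ge1$, the average of the children's values is within $e_{\ell-1}+N^{-1/2}$ of $\xi_{\ell-1}\theta_v$ in $L^2$. For $\ell\le L$ we also have $2\xi_{\ell-1}|\theta_v|-\xi_\ell=\xi_\ell\beta_v$. Thus $e_\ell\le2(e_{\ell-1}+N^{-1/2})$, which gives $e_L\le(2^{L+1}-2)N^{-1/2}$ and
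\[
\|f_a-2y\|_{L^2}\le2^{T+1}(e_L+N^{-1/2})\le2^{T+L+2}N^{-1/2}=\tfrac14 .
\]
Chebyshev's inequality now yields
\begin{equation}\label{eq:margin}
\Prb_{\D_a}\bigl(yf_a(x)\ge1\bigr)\ge\tfrac{15}{16}.
\end{equation}

\subsection{Few leaves reveal little}

\begin{lemma}\label{lem:query}
For a set $I$ of leaves, let $\Delta_k(I)$ be the total variation distance between the laws of $\beta_I=(\beta_i)_{i\in I}$ given $(k,y=1)$ and given $(k,y=-1)$. Then $\E_k\Delta_k(I)\le\sqrt{2|I|/B}$.
\end{lemma}

\begin{proof}
\emph{Step 1: one node.}
Fix $k$. For a node $v$ other than the root, let $p_v^\pm$ be the law of the bits of $I$ below $v$, given $\beta_v=\pm1$. Define
\[
q_v=\frac{p_v^++p_v^-}2,\qquad
\phi_v=\frac{p_v^+-p_v^-}{p_v^++p_v^-},\qquad
\iota_k(v)=\E_{q_v}\phi_v^2\in[0,1].
\]
Then $\E_{q_v}\phi_v=0$. If $\beta_v$ has mean $\theta$, the observations below $v$ have law $q_v(1+\theta\phi_v)$. A leaf has $\iota_k(v)=\one\{v\in I\}$, and at height $\ell$ the number $\iota_k(v)$ depends only on $k_1,\dots,k_\ell$.

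Let $v$ have height $\ell\in[L]$, let $u$ range over its children, and put $t=\sum_u\iota_k(u)$. By construction,
\[
p_v^-=\bigotimes_uq_u,\qquad
\frac{p_v^+}{p_v^-}=\frac12\prod_u(1+\tau_\ell\phi_u)+\frac12\prod_u(1-\tau_\ell\phi_u).
\]
Squaring and integrating, as in Ingster's second-moment method \citep{IS03}, gives
\[
1+\chi^2(p_v^+\|p_v^-)
=\frac12\prod_u\bigl(1+\tau_\ell^2\iota_k(u)\bigr)+\frac12\prod_u\bigl(1-\tau_\ell^2\iota_k(u)\bigr)
\le\cosh(\tau_\ell^2t).
\]
We have $\iota_k(v)=\frac12\sum(p_v^+-p_v^-)^2/(p_v^++p_v^-)\le\frac12\chi^2(p_v^+\|p_v^-)$, and $\cosh s-1\le s^2$ on $[0,1]$. Hence
\begin{equation}\label{eq:quad}
\iota_k(v)\le\min\bigl\{1,(4^{-k_\ell}t)^2\bigr\}.
\end{equation}

\emph{Step 2: summing over scales.}
For $t>0$, two geometric series give
\[
\sum_{n\in\mathbb Z}4^n\min\{1,(4^{-n}t)^2\}=\sum_{4^n\le t}4^n+\sum_{4^n>t}4^{-n}t^2\le3t .
\]
For $v$ of height $\ell\le L$, put $W(v)=\sum_{k_1,\dots,k_\ell}4^{k_1+\dots+k_\ell}\iota_k(v)$. Summing \eqref{eq:quad} over $k_\ell$ first, we get $W(v)\le3\sum_uW(u)$. So the values of $W$ at height $L$ add up to at most $3^L|I|$.

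\emph{Step 3: the root.}
Now let $u$ range over the children of the root, and put $s_k=\tau_{L+1}^2\sum_u\iota_k(u)$. Since $\tau_{L+1}^2=4^{k_1+\dots+k_L-T}$, Step~2 gives
\[
\E_ks_k\le G^{-L}4^{-T}3^L|I|=|I|/B .
\]
Given $(k,y)$, the vector $\beta_I$ has law $\bigotimes_uq_u(1+y\tau_{L+1}\phi_u)$. Bounding KL by $\chi^2$ in each factor shows that its divergence from $\bigotimes_uq_u$ is at most $s_k$. Pinsker's inequality and the triangle inequality give $\Delta_k(I)\le\sqrt{2s_k}$, and Jensen's inequality concludes.
\end{proof}

\subsection{From sets of leaves to arbitrary classifiers}

The next argument uses the blockwise-density technique of query-to-communication lifting \citep{GLMWZ16,GPW17}. We give a full proof of the case needed here.

\begin{lemma}\label{lem:lift}
Let $q=B/128$. For every classifier $h$, the set $\mathcal A=\{a:\err_{\D_a}(h)<3/8\}$ has density less than $m^{-q/2}$ in $[m]^M$.
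\end{lemma}

\begin{proof}
Suppose that the density is at least $m^{-q/2}$, and let $a$ be uniform on $\mathcal A$. Choose a largest set $I$ of leaves for which some $\alpha\in[m]^I$ has $\Prb(a_I=\alpha)\ge m^{-|I|/2}$. The empty set qualifies, so $I$ exists. The density assumption gives $\Prb(a_I=\alpha)\le m^{q/2-|I|}$, and therefore $|I|\le q$.

From now on, condition $a$ on $a_I=\alpha$. By the maximality of $I$,
\begin{equation}\label{eq:dense}
\Prb(a_S=\gamma)\le m^{-|S|/2}\qquad\text{for all }S\subseteq I^c\text{ and }\gamma\in[m]^S .
\end{equation}
Draw $k$ and the labeled tree independently of $a$, and form $x$ as above. Every element of $\mathcal A$ gives error below $3/8$, so $\E[y\,h(x)]>1/4$.

Condition on $(k,y,\beta_I)$. The rows of $X$ outside $I$ are then independent of the rows in $I$. Their density with respect to the uniform law is
\[
F(X)=\E\prod_{i\notin I}(1+\beta_iX_{i,a_i})
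=\sum_{S\subseteq I^c}\ \sum_{\gamma\in[m]^S}\E\Bigl[\prod_{i\in S}\beta_i\Bigr]\,\Prb(a_S=\gamma)\prod_{i\in S}X_{i,\gamma_i},
\]
where the expectations are over $a$ and the remaining leaf bits, under this conditioning. The monomials on the right are orthonormal under the uniform law. By \eqref{eq:dense} and \eqref{eq:params},
\[
\|F-1\|_2^2\le\sum_{S\ne\emptyset}\sum_\gamma\Prb(a_S=\gamma)^2
\le(1+m^{-1/2})^M-1\le e^{1/128}-1\le\tfrac1{64}.
\]
So replacing the rows outside $I$ by fresh uniform rows changes $\E[y\,h(x)]$ by at most $\|F-1\|_1\le1/8$. After the replacement, $h(x)$ is a randomized function of $(k,\beta_I)$. By Lemma~\ref{lem:query}, its correlation with $y$ is at most $\E_k\Delta_k(I)\le\sqrt{2q/B}=1/8$. Thus $\E[y\,h(x)]\le1/4$, a contradiction.
\end{proof}

\subsection{End of the proof}

Fix a representation and a prior $P$. By Lemma~\ref{lem:lift}, Lemma~\ref{lem:rare} applies with $\Lambda=\frac q2\log m\ge\frac B{512}\log d$. Let $a$ be the index it provides. Let $\D$ be $\D_a$ conditioned on $yf_a(x)\ge1$, so that $\D$ is $(R,L)$-separable. If $\err_\D(Q)\le1/4$, then \eqref{eq:margin} gives $\err_{\D_a}(Q)\le5/16$. Therefore
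\[
\KL(Q\|P)\ge\frac{B\log d}{3072}-\log2\ge\frac{B\log d}{4000},
\]
where we used $B\ge4^5$ and $\log d\ge300\log2$. The first inequality in \eqref{eq:params} completes the proof.\qed

\section{Proofs for Section~\ref{sec:deep}}\label{app:deep}

\subsection{Proof of Theorem~\ref{thm:deep}}

\paragraph{The networks.}
Order the $j$-element subsets of $[L]$ lexicographically: $I\prec J$ if the least element of the symmetric difference $I\triangle J$ lies in $J$. Index the bits of $c$ by the pairs $(s,J)$ with $s\in[r]$ and $|J|=j$, listed by decreasing $J$ with ties broken by $s$. Write $u^I=\prod_{i\in I}u_i$, and define polynomials over $\Ftwo$ by
\[
p_s(u)=\sum_{|I|=j}c_{s,I}\,u^I\qquad(u\in\Ftwo^L).
\]
The input has coordinates $X_{u,v,a}$, for $u,v\in\Ftwo^L$ and $a\in\Ftwo^r$, and coordinates $\xi_1,\dots,\xi_L$. Any others are zero. The network $w_c$ is given, in real arithmetic, by
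\begin{align*}
H_0(u,v)&=X_{u,v,(p_1(u),\dots,p_r(u))},\\
H_\ell(u_{>\ell},v_{>\ell})&=\frac12\sum_{v_\ell\in\Ftwo}\sigma\Bigl(\frac12\sum_{u_\ell\in\Ftwo}H_{\ell-1}(u_{\ge\ell},v_{\ge\ell})-\frac{\xi_\ell}2\Bigr)\qquad(\ell\in[L]),\\
f_{w_c}&=1-2\cdot4^jH_L .
\end{align*}
It has depth $L$ and $O(4^L)$ nonzero weights, and $c$ only determines which inputs the first layer reads. By induction, each $H_\ell$ has path-norm $1+\ell/2$. So $w_c$ has path-norm $1+4^j(L+2)\le R$.

\paragraph{The inputs.}
Fix $(s,J)$ and put $\alpha_\ell=4^{-|J\cap[\ell]|}$. We identify $\Ftwo$ with $\{0,1\}\subset\mathbb R$. The input with index $(s,J)$ is
\[
\xi_\ell=\alpha_{\ell-1}\one\{\ell\in J\},
\qquad
X_{u,v,a}=a_s+\sum_{I\succ J}c_{s,I}\,u^I+\sum_{i\in J}v_i\,u^{J\cap[i-1]}\pmod2 .
\]
It lies in $[0,1]^d$ and depends only on bits of $c$ listed before $(s,J)$.

\paragraph{Decoding.}
We claim that on this input $H_\ell=\alpha_\ell F_\ell$, where $F_\ell$ is the $\{0,1\}$-valued function
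\begin{equation}\label{eq:F}
F_\ell=\one\{J\cap[\ell]\ne\emptyset\}
+\sum_{\substack{I\preceq J\\ I\cap[\ell]=J\cap[\ell]}}c_{s,I}\,u^{I\setminus[\ell]}
+\sum_{i\in J,\ i>\ell}v_i\,u^{(J\cap[i-1])\setminus[\ell]}\pmod2 .
\end{equation}
For $\ell=0$, substitute $a_s=p_s(u)$; the monomials with $I\succ J$ cancel. Now assume the claim for $\ell-1$.

\emph{Case $\ell\notin J$.} A set $I\preceq J$ that agrees with $J$ on $[\ell-1]$ cannot contain $\ell$. So $F_{\ell-1}$ involves neither $u_\ell$ nor $v_\ell$, and $F_\ell=F_{\ell-1}$. Since $\xi_\ell=0$, the layer averages equal nonnegative numbers. Hence $H_\ell=H_{\ell-1}=\alpha_\ell F_\ell$.

\emph{Case $\ell\in J$.} Here $F_{\ell-1}=v_\ell+\Gamma$, where $\Gamma$ does not involve $v_\ell$. Let $\Gamma_0,\Gamma_1$ be its restrictions to $u_\ell=0,1$. For bits $t_0,t_1$,
\[
\sigma\Bigl(\alpha_{\ell-1}\frac{t_0+t_1-1}2\Bigr)=\frac{\alpha_{\ell-1}}2\,t_0t_1 .
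\]
If $\Gamma_0=\Gamma_1$, exactly one value of $v_\ell$ makes both $v_\ell+\Gamma_0$ and $v_\ell+\Gamma_1$ equal to one. Otherwise no value does. So $H_\ell$ is $\alpha_{\ell-1}/4=\alpha_\ell$ times the bit $1+\Gamma_0+\Gamma_1$. The sum $\Gamma_0+\Gamma_1$ deletes the monomials of $\Gamma$ that do not contain $u_\ell$, including the constant, and removes $u_\ell$ from the others. Every term with $i>\ell$ in the last sum of $F_{\ell-1}$ contains $u_\ell$. Therefore $1+\Gamma_0+\Gamma_1=F_\ell$, which proves the claim.

At $\ell=L$, equation \eqref{eq:F} reads $F_L=1+c_{s,J}$ modulo $2$. Thus $H_L=4^{-j}(1-c_{s,J})$ and $f_{w_c}=2c_{s,J}-1$.

\paragraph{The KL bound.}
What remains is the passage from a mistake tree to an information bound, as in \citep{FX15}. The distributions $\D_c$ of Corollary~\ref{cor:other} are $(R,L)$-separable. Fix a classifier $h$ and let $c$ be uniform. The input $x^t$ is determined by $c_1,\dots,c_{t-1}$, so the $B$ events $\{h(x^t)\ne2c_t-1\}$ are independent and each has probability $1/2$. Hoeffding's inequality gives
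\[
\Prb_c\bigl(\err_{\D_c}(h)<3/8\bigr)\le e^{-B/32}.
\]
Lemma~\ref{lem:rare} with $\Lambda=B/32$ concludes.\qed

\subsection{Proofs of the corollaries}

\paragraph{Corollary~\ref{cor:poly}.}
We use $\binom Lj\ge(L/j)^j$. For the first item, take $r=1$, $t=8^{\lceil p\rceil+1}$, $L=tj$, $R=1+4^j(L+2)$ and $d=2\cdot4^L+L$. For large $j$ we have $4^j\le R\le8^j$. Hence $L\le t\log_4R$, $4^L\le R^t$ and $B\ge t^j\ge R^{p+1}$. Theorem~\ref{thm:deep} gives $\K\ge R^p$ for large $j$.

For the second item, take $j=\lfloor\frac14\log_2(R/2)\rfloor$, $L'=4^j\le\sqrt R$ and $r=\lfloor\frac12\log_2d\rfloor$. For large $R$ we have $1+4^j(L'+2)\le2\cdot16^j\le R$ and $2^r4^{L'}+L'\le d$. Moreover,
\[
\log_2\binom{L'}j\ge2j^2-j\log_2j=\bigl(\tfrac18-o(1)\bigr)(\log_2R)^2 .
\]
Apply Theorem~\ref{thm:deep} at depth $L'$, and note that $\K$ is nondecreasing in the depth.\qed

\paragraph{Corollary~\ref{cor:other}.}
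By Lemma~\ref{lem:rare}, every prior gives mass at most $e^{-B/32}$ to $\{\err_{\D_c}<3/8\}$ for some $c$. For compression, the uniform prior on $s$-bit strings gives this set mass at least $2^{-s}$. For privacy, take as prior the learner's output law on a fixed dataset of size $n$. By group privacy, it gives this set mass at least $e^{-\varepsilon n}/2$. For online learning, present $x^1,\dots,x^B$ in order with $c$ uniform. Each prediction is wrong with probability $1/2$.\qed

\begin{thebibliography}{99}\small

\bibitem{BK19} A.~R. Barron and J.~M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

\bibitem{BNS13} A.~Beimel, K.~Nissim and U.~Stemmer. Characterizing the sample complexity of private learners. \emph{ITCS}, 2013.

\bibitem{Catoni07} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.

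\bibitem{DG24} A.~Daniely and E.~Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. \emph{ALT}, 2024. arXiv:2211.09634.

\bibitem{DR17} G.~K. Dziugaite and D.~M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. \emph{UAI}, 2017.

\bibitem{FX15} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM Journal on Computing}, 2015.

\bibitem{GRS18} N.~Golowich, A.~Rakhlin and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.

\bibitem{Gonon24} A.~Gonon, N.~Brisebarre, E.~Riccietti and R.~Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. \emph{ICLR}, 2024. arXiv:2310.01225.

\bibitem{GLMWZ16} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing}, 2016.

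\bibitem{GPW17} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.

\bibitem{IS03} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{LSM01} J.~Langford, M.~Seeger and N.~Megiddo. An improved predictive accuracy bound for averaging classifiers. \emph{ICML}, 2001.

\bibitem{LM20} R.~Livni and S.~Moran. A limitation of the PAC-Bayes framework. \emph{NeurIPS}, 2020.

\bibitem{McA99} D.~McAllester. PAC-Bayesian model averaging. \emph{COLT}, 1999.

\bibitem{NK19} V.~Nagarajan and J.~Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. \emph{NeurIPS}, 2019.

\bibitem{NBS18} B.~Neyshabur, S.~Bhojanapalli and N.~Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018.

\bibitem{NTS15} B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.

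\bibitem{PCMG25} A.~Picard-Weibel, E.~Clerico, R.~Moscoviz and B.~Guedj. How good is PAC-Bayes at explaining generalisation? arXiv:2503.08231, 2025.

\bibitem{RST15} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 2015.

\bibitem{Reed54} I.~S. Reed. A class of multiple-error-correcting codes and the decoding scheme. \emph{Transactions of the IRE Professional Group on Information Theory}, 1954.

\bibitem{RG15} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 2015.

\bibitem{RGGG25} D.~Rouchouse, A.~Gonon, R.~Gribonval and B.~Guedj. Non-vacuous generalization bounds: can rescaling invariances help? arXiv:2509.26149, 2025.

\bibitem{SFBL98} R.~E. Schapire, Y.~Freund, P.~Bartlett and W.~S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 1998.

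\bibitem{Seeger02} M.~Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{Journal of Machine Learning Research}, 2002.

\bibitem{Theisen19} R.~Theisen, J.~M. Klusowski, H.~Wang, N.~S. Keskar, C.~Xiong and R.~Socher. Global capacity measures for deep ReLU networks via path sampling. arXiv:1910.10245, 2019.

\end{thebibliography}
\end{document}
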